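# Robust Estimation of Sparse Functionals Is Computationally Equivalent to Robust Testing

Claude

*Autonomous unpublished manuscript*

## Abstract

Known polynomial-time robust estimators of an $s$-sparse functional use about $s^2$ samples, although about $s$ suffice statistically. We give a necessary and sufficient condition, valid for arbitrary algorithms, for reducing this number. Suppose that an algorithm can merely *notice* an attack: it outputs one bit, which tells a clean sample from a given model apart from a contaminated sample from a different one. We convert any such test, as a black box, into a robust estimator. Polynomial running time is preserved, and at near-optimal accuracy the sample size and the sparsity change only by logarithmic factors.

The equivalence holds under sequential contamination, which includes Huber's model. It covers sparse means, covariances and linear regression, and it holds locally in every regular model, including generalized linear models. It has three consequences. Any certificate for sparse eigenvalues, however it is obtained, yields robust estimators. The $s^2$ barrier for means is real exactly when some attack makes the data computationally indistinguishable from pure noise. Finally, in regular models, robust testing requires a number of samples linear in the sparsity.

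## 1 Introduction

Sparsity makes estimation possible when the dimension $d$ is far larger than the sample size. This remains true in the contamination model of Huber (1964), where the observations are drawn from
$$(1-\epsilon)P+\epsilon Q$$
with $Q$ arbitrary. Without computational constraints the cost of the outliers is well understood. It is governed by the distance between parameters that contamination can make statistically indistinguishable (Chen et al., 2016).

Building on Diakonikolas et al. (2016), Du, Balakrishnan and Singh (2017) gave a polynomial-time robust estimator for a general class of sparse functionals. Li (2017) independently treated sparse means and principal components. These estimators use about $s^2\log d$ samples in place of $s\log d$. Du et al. traced the excess to a convex relaxation of sparse PCA, pointed to planted clique as a likely explanation, and asked whether the gap can be closed.

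Later work approached this question from two sides. On the negative side, Diakonikolas et al. (2017) proved an $s^2$ barrier for statistical query algorithms, and Brennan and Bresler (2020) derived it from a bipartite variant of the planted clique conjecture. Both show that a *testing* problem is hard. This is a sufficient reason for estimation to be hard, but it was not known to be a necessary one. Indeed, without contamination, testing is often polynomially cheaper than estimation.

On the positive side, robust estimators are built from certificates that the data have good moments. Examples include filters (Diakonikolas et al., 2019, 2024), sum-of-squares methods (Hopkins and Li, 2018; Kothari et al., 2018; Diakonikolas et al., 2025), and the fast reduction to sparse PCA certification of Iakovidis and Pensia (2026). To our knowledge, all such constructions use more than a verdict. They need a direction along which to remove points, or a proof in a particular proof system.

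We show that a verdict is enough, and so the two sides meet. Our first contribution is a theorem about arbitrary distributions. Given a robust test with $n$ samples, and $n$ contaminated observations, one can efficiently construct a statistic of a *single* observation that separates the true distribution from the null by more than the contamination level. Our second contribution uses this statistic to show that robust estimation and robust testing are equivalent, in samples and in time simultaneously. We then derive the three consequences stated in the abstract. We do not decide whether the $s^2$ barrier holds, and we do not prove that it is equivalent to the planted clique conjecture itself.

The principle that robust testing is as hard as robust learning was known *statistically* for several individual models: Gaussian means (Diakonikolas et al., 2017; Canonne et al., 2023), covariances (Diakonikolas and Kane, 2021), and sparse means and regression (George and Canonne, 2022). Those proofs construct hard instances and give no reduction. Reductions from learning to refutation are known in supervised learning (Vadhan, 2017; Kothari and Livni, 2018). They rest on the hybrid argument of Yao (1982) and lose a polynomial factor in the sample size, which would erase the difference between $s$ and $s^2$. We avoid this loss by adapting the sequential tampering attacks of Kalai et al. (2018) and Etesami et al. (2020). In our setting the statistician does the tampering, and learns from its failure.

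Section 2 sets up the problem and Section 3 states the results. Section 4 describes the algorithm and its analysis. Proofs are in the Appendices.

## 2 Background and Problem Setup

### 2.1 Robust estimation and testing

Sample spaces are standard Borel. We write $Pf=\mathbb E_{x\sim P}f(x)$, and $\|\cdot\|$ is the Euclidean norm. The operator $H_m$ keeps the $m$ entries of a vector that are largest in absolute value and sets the rest to zero. The letters $c,C$ denote positive universal constants. An algorithm's internal randomness is independent of its data.

**Definition 2.1 (Sequential contamination).** A random sequence $x_1,\dots,x_n$ is an *$\epsilon$-source for $P$* if, for each $t$, the conditional law of $x_t$ given $x_1,\dots,x_{t-1}$ is almost surely within total variation distance $\epsilon$ of $P$.

This includes Huber's model, i.i.d. sampling from a total variation ball, and outliers chosen in response to earlier observations. Successive maximal couplings give i.i.d. points $x_t^\circ\sim P$ with
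$$\Pr(x_t\ne x_t^\circ\mid\text{past})\le\epsilon. \tag{1}$$
Hence the model is no stronger than the adversarial one of Diakonikolas et al. (2016), in which an $O(\epsilon)$ fraction of a clean sample is replaced after the whole sample has been inspected.

We consider models $\{P_\theta:\theta\in\mathbb B\}$ with densities $p_\theta$. Here $\mathbb B\subset\mathbb R^d$ is the ball of radius $2R$ around a known $s$-sparse point $\theta_1$, usually the origin. The target is an $s$-sparse $\theta$ with $\|\theta-\theta_1\|\le R$.

The model is *$L$-regular* if there are score functions $\ell_\theta$ such that, for all $\theta,\theta'\in\mathbb B$,
$$P_\theta\ell_\theta=0,\qquad P_\theta[\ell_\theta\ell_\theta^\top]\preceq L^2I,\qquad \int\big|p_{\theta'}-p_\theta\,(1+\langle\theta'-\theta,\ell_\theta\rangle)\big|\le L^2\|\theta'-\theta\|^2. \tag{2}$$

It is *shrinkable* if, for each $\theta_0\in\mathbb B$ and $\lambda\in[0,1]$, some Markov kernel maps $P_\theta$ to $P_{\theta_0+\lambda(\theta-\theta_0)}$ for all $\theta$ simultaneously. We count arithmetic operations on real numbers. Sampling from $P_\theta$, evaluating $\ell_\theta$ and applying these kernels are assumed to take polynomial time.

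**Definition 2.2 (Robust test).** A *$(k,\epsilon,\tau)$-test with $n$ samples and advantage $\alpha>0$* is an algorithm $T$ that receives $\theta_0$ and $n$ points, and accepts or rejects. Whenever $\theta_0,\theta\in\mathbb B$ are jointly supported on at most $k$ coordinates, $\tau\le\|\theta-\theta_0\|\le2\tau$, and $z$ is an $\epsilon$-source for $P_\theta$, it satisfies
$$\Pr_{x\sim P_{\theta_0}^{\otimes n}}(T\text{ accepts }x)-\Pr(T\text{ accepts }z)\ge\alpha .$$

This is a weak requirement. The test is told the null parameter, and it only has to accept perfectly clean data. It may reject as soon as it sees one outlier. It may therefore reject *every* candidate parameter on the data that we actually hold.

### 2.2 Illustrative examples

We use the examples of Du et al. (2017). Regularity is verified in Appendix B.

**Sparse Gaussian Mean Estimation:** Here $P_\theta=N(\theta,I)$ and $L=1$. The shrinking kernel is $x\mapsto\theta_0+\lambda(x-\theta_0)+\sqrt{1-\lambda^2}\,\xi$, with $\xi\sim N(0,I)$.

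**Sparse Gaussian Covariance Estimation:** Here $P_\theta=N(0,I+S)$. The vector $\theta$ lists the entries $S_{ii}$ and $\sqrt2S_{ij}$ for $i<j$, so that $\|\theta\|=\|S\|_F$. We take $\theta_1=0$, $R=1/4$ and $L=2$. The kernel is $x\mapsto\sqrt\lambda\,x+\sqrt{1-\lambda}\,\xi$, with $\xi\sim P_{\theta_0}$.

**Linear Regression:** Here $x\sim N(0,I)$, $y=\langle x,\theta\rangle+N(0,1)$ and $L=1$. The kernel keeps $x$ and replaces $y$ by $\langle x,\theta_0\rangle+\lambda(y-\langle x,\theta_0\rangle)+\sqrt{1-\lambda^2}\,\xi$, with $\xi\sim N(0,1)$.

**Generalized Linear and Logistic-type Models:** Again $x\sim N(0,I)$. Either $y=u(\langle x,\theta\rangle)+N(0,1)$, or $y$ is Bernoulli with mean $u(\langle x,\theta\rangle)$. These models are regular when $u'$ and $u''$ are bounded and, in the Bernoulli case, $u'^2/(u(1-u))$ is bounded as well.

## 3 Main Results

### 3.1 The general equivalence

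Our first result makes no assumption on the distributions, except that the null can be sampled.

**Theorem 3.1 (Robust tests yield witnesses).** *Let $P_0,P$ be distributions, let $\epsilon\ge0$, and let $\alpha,\gamma>0$. Let $T$ be an algorithm on $n$ points. Suppose that its acceptance probability under $P_0^{\otimes n}$ exceeds, by at least $\alpha$, its acceptance probability under every $(2\epsilon+3\gamma)$-source for $P$.*

*There is an algorithm, not depending on $P$, that reads $n$ points from any $\epsilon$-source for $P$ and outputs $2n$ functions with values in $[0,1]$. With probability at least $\alpha/2$, one of these functions satisfies*
$$|Pf-P_0f|>\gamma .$$
*Running the algorithm and evaluating the functions take $\mathrm{poly}(n,1/\alpha,1/\gamma)$ operations, draws from $P_0$ and calls to $T$.*

We call such an $f$ a *witness*. The essential point is that its gap $\gamma$ does not decay with $n$.

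**Theorem 3.2 (Main Theorem).** *Consider an $L$-regular model, with $R\ge2\tau$ and $4L^2\tau^2\le\epsilon$. Suppose that the model is shrinkable, or that $R\le\epsilon/(2L^2\tau)$. Put*
$$\kappa=\max\{4,\;L\tau/\epsilon\},\qquad k=\lceil18\kappa^4s\rceil,\qquad J=\lceil4\kappa^2\log(R/\tau)\rceil .$$

1. *Let $T$ be a $(k,31\epsilon,\tau)$-test with $n$ samples and advantage $\alpha$, and let $\zeta\in(0,1)$. There is an estimator that reads*
$$N=O\!\left(J\Big(\frac n\alpha+\frac{\log(2n/\alpha)}{\epsilon^2}\Big)\log\frac J\zeta\right)$$
*points and uses $\mathrm{poly}(N,d,1/\zeta)$ operations and calls to $T$. For every $s$-sparse $\theta$ with $\|\theta-\theta_1\|\le R$, and every $\epsilon$-source for $P_\theta$, it satisfies $\|\widehat\theta-\theta\|\le2\tau$ with probability at least $1-\zeta$.*

2. *Conversely, suppose that an estimator has error less than $\tau/2$ with probability at least $0.9$, for all $k$-sparse $\theta\in\mathbb B$ and all $\epsilon$-sources. Then it gives a $(k,\epsilon,\tau)$-test with the same sample size and advantage $0.8$.*

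The guarantees of Du et al. have the form $\tau=\epsilon\,\mathrm{polylog}(1/\epsilon)$. In that regime $\kappa=\mathrm{polylog}(1/\epsilon)$, so the reduction changes the sparsity and the sample size by logarithmic factors. The radius allowed in a model that is not shrinkable is then $1/\mathrm{polylog}(1/\epsilon)$, independently of $s$ and $d$.

Two features of the theorem cannot be improved. To see this, take the dense Gaussian mean with $\epsilon$ a small negative power of $d$ and $\tau=\epsilon^{3/4}$. Estimation requires $\Omega(d/\tau^2)$ samples.

- Canonne et al. (2023) give a test against adaptive adversaries with $\widetilde O(d\epsilon^2/\tau^4)$ samples. The factor $\kappa^2$ in $N$ is therefore necessary, up to logarithms.
- Against oblivious outliers they need only $\widetilde O(d\epsilon^3/\tau^4)$ samples. Part 1 would therefore be false as stated if $T$ were required to handle only Huber's model.

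In terms of the two standard models, part 1 says that any test for adversarial contamination gives an estimator for Huber contamination.

### 3.2 Re-visiting the illustrative examples

**Corollary 3.1 (Equivalence in the examples).** *Theorem 3.2 applies as follows.*

1. *It applies to sparse means and sparse linear regression, for every $R$. For means, the condition $4\tau^2\le\epsilon$ can be weakened to $\tau\le1$ if $31$ is replaced by a larger universal constant $C_\star$.*
2. *It applies to sparse covariances with $R=1/4$. If instead $\|S\|_F\le\rho$ for some $\rho\ge1/4$, the same test yields error $8\rho\tau$.*
3. *It applies to generalized linear and logistic-type models, for $R\le\epsilon/(2L^2\tau)$.*

In particular, consider means, covariances or linear regression at accuracy $\epsilon\,\mathrm{polylog}(1/\epsilon)$, with $R$ polynomially bounded. For every exponent $a$, polynomial-time estimation from $s^a\,\mathrm{poly}(\log d,1/\epsilon)$ samples is possible if and only if polynomial-time testing is.

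We next return to sparse PCA. In the mean and covariance models we have $\theta=P_\theta g$, with $g(x)=x$ and $g(x)=xx^\top-I$ respectively. Following Du et al., let $F(\theta)$ denote the covariance of $g$. A *$(k,\delta)$-certifier* receives a $k$-sparse $\theta_0\in\mathbb B$ and $n$ points, and outputs one bit. It must accept $P_{\theta_0}^{\otimes n}$ with probability at least $0.9$. It must never accept unless
$$\frac1n\sum_{i=1}^n\langle v,g(x_i)-\theta_0\rangle^2\le v^\top F(\theta_0)v+\delta\quad\text{for all $k$-sparse unit vectors }v. \tag{3}$$

In the mean model we call this a *Gaussian certifier*. It certifies the upper restricted isometry bound for a Gaussian matrix, a problem studied by Koiran and Zouzias (2014) and Wang et al. (2016).

**Corollary 3.2 (Any certificate suffices).** *Let $\epsilon,\delta\le c$.*

1. *In the mean and covariance models, put $\tau=C(\sqrt{\epsilon\delta}+\epsilon\log\frac1\epsilon)$. A $(k,\delta)$-certifier with $n\ge Ck\log(2d)/\epsilon^2$ samples gives a $(k,31\epsilon,\tau)$-test with $n$ samples and advantage $1/2$. It therefore gives an estimator as in Theorem 3.2.*
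2. *Let $x\sim N(0,I)$, let $y$ have sub-Gaussian norm at most a known $\sigma$, and let $\mathbb E[yx]$ be $s$-sparse. A Gaussian $(s,\delta)$-certifier with $n\ge Cs\log(2d)/\epsilon^2$ samples gives an estimator of $\mathbb E[yx]$ from $n$ points of any $\epsilon$-source. With probability at least $0.8$ its error is*
$$O\Big(\sigma\sqrt{\epsilon\delta\log(1/\epsilon)}+\sigma\epsilon\log(1/\epsilon)\Big).$$

*Both reductions take polynomial time.*

Part 2 covers all the regression models of Du et al., with no restriction on the radius. There $\mathbb E[yx]$ is a multiple of the regression vector by Stein's identity, and $\sigma=O(1+\|\theta\|)$.

Checking the entries of the empirical covariance one at a time is a certifier with quadratic sample size, so the $s^2$ rate needs no convex program. More importantly, any method that certifies restricted isometry from $s^{2-\Omega(1)}$ samples, algebraic or otherwise, would break the barrier for means and for all these regression models. Hardness of certification is thus a *necessary* condition for any of these barriers.

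The next result is a computational counterpart of the principle of Chen et al. (2016). Consider the mean model with $\tau\le1$, and take $k$ as in Theorem 3.2. An *attack* is a finite mixture of $C_\star\epsilon$-sources of length $n$. Each is a source for some $N(\mu,I)$ with $\mu$ being $k$-sparse and $\tau\le\|\mu\|\le2\tau$. Fix an efficient encoding of the data by $B$ bits, for example by rounding. The attack is *$(S,\alpha)$-undetectable* if no Boolean circuit of size $S$ distinguishes it from $N(0,I)^{\otimes n}$ with advantage greater than $\alpha$.

**Corollary 3.3 (Undetectable attacks are the only obstruction).** *Let $0<\alpha\le1/2$.*

1. *Suppose that an $(S,\alpha)$-undetectable attack exists. Consider any $n$-sample estimator for which the event $\|\widehat\mu\|<\tau/2$ is computed by a randomized circuit of size $S$. It cannot have error less than $\tau/2$ with probability $0.9$ for all $k$-sparse means and all $C_\star\epsilon$-sources.*
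2. *If no such attack exists, then the conclusion of Theorem 3.2(1) holds. The estimator uses $\mathrm{poly}(S,B,N,d,1/\zeta)$ time and non-uniform advice.*

Our last consequence is unconditional and purely statistical.

**Corollary 3.4 (The price of robust testing).** *Consider an $L$-regular model with $\theta_1=0$, $R\ge\tau$ and $\mathrm{KL}(P_\theta\|P_0)\le L^2\|\theta\|^2$. Put $\omega=\epsilon/(3L\tau)$. Suppose that $6L^2\tau^2\le\epsilon$, $s\le d$ and $\omega^2s\ge C\log\frac1{L\tau}$. Then every $(s,\epsilon,\tau)$-test with advantage $1/2$, whatever its running time, requires*
$$n\ge c\,\frac{\epsilon^2}{L^4\tau^4}\;s\log\Big(e+\frac{\omega^4d}{s}\Big).$$

For the dense Gaussian mean this recovers the term $d\epsilon^2/\tau^4$, which Canonne et al. (2023) showed to be tight against adaptive adversaries. It applies equally to covariances and logistic regression. It does not subsume the earlier model-specific bounds that hold against oblivious contamination.

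## 4 Unified Algorithm and Technical Insights

**Why a hybrid argument is not enough:** Replacing clean points by observed ones, one at a time, gives a statistic of one observation with a gap of order $1/n$. This is far below $\epsilon$. Such a statistic may respond only to the outliers and say nothing about $P$.

**Repairing the sample:** We instead try to make the test accept. We process the data in order, and score a possible next point by the probability that $T$ accepts when the remaining positions are filled from $P_0$. If the observed point scores in the lowest $(\epsilon+\gamma)$-fraction under $P_0$, we replace it by the best of many simulated points.

Let $q$ be the cutoff score and $b$ the best score. Under $P_0$, replacement raises the mean score by at least $(\epsilon+\gamma)(b-q)$. It also essentially confines the score to $[q,b]$. The outliers can then lower the mean by at most $\epsilon(b-q)$. Passing from $P_0$ to $P$ can lower it by at most $\gamma(b-q)$, unless the normalized score is a witness. Gain and loss both scale with $b-q$, so it does not matter how little one point influences $T$.

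If no witness appears, we have therefore fooled a robust test by changing few points. Since this is unlikely, a witness must appear.

> **Algorithm 1: Sequential Repair**
>
> **Input:** $T$, $P_0$, parameters $\epsilon,\gamma,\eta$ with $\epsilon+\gamma+\eta<1$, and data $x_1,\dots,x_n$.
>
> Set $K=\lceil\eta^{-2}\log(2/\eta)\rceil$ and $M=\lceil(K+1)/\eta^2\rceil$. For $t=1,\dots,n$:
>
> 1. Draw $M$ completions, each consisting of $n-t$ points from $P_0$ and random coins for $T$. Let $\varphi_t(x)$ be the fraction of completions on which $T$ accepts $(z_1,\dots,z_{t-1},x,\text{completion})$.
> 2. Draw $\xi_1,\dots,\xi_K\sim P_0$. Let $\xi^*$ maximize $\varphi_t$ among them, and put $b=\varphi_t(\xi^*)$. Choose $q$ among their scores, and $p\in[0,1]$, so that $r_t=\mathbf 1\{\varphi_t<q\}+p\,\mathbf 1\{\varphi_t=q\}$ has average $\epsilon+\gamma+\eta$ over the $\xi_i$.
> 3. Define $\psi_t=r_t+(1-r_t)\dfrac{\min(\varphi_t,b)-q}{b-q}$, reading the fraction as $1$ if $b=q$.
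> 4. Set $z_t=\xi^*$ with probability $r_t(x_t)$, and $z_t=x_t$ otherwise.
>
> **Output:** the sequence $z$ and the functions $r_1,\psi_1,\dots,r_n,\psi_n$.

**From a witness to a direction:** A witness can be evaluated on as many simulated points as we like. We can therefore compute the gradient of $\theta\mapsto P_\theta f$ without spending data. By regularity, this gradient correlates with the current error. Descending along a discriminator is familiar from adversarial training (Gao et al., 2019); here Theorem 3.1 supplies the discriminator. Shrinking brings the error to the scale $\tau$, where both the test and the linearization are valid.

> **Algorithm 2: Robust Sparse Estimation from a Test**
>
> Start at $\theta_1$ with $R_1=R$. While $R_j>2\tau$:
>
> 1. Put $\lambda=2\tau/R_j$. Pass every point read in this round through the shrinking kernel for $(\theta_j,\lambda)$. If the model is not shrinkable, keep the point with probability $\lambda$ and otherwise redraw it from $P_{\theta_j}$.
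> 2. Run the algorithm of Theorem 3.1 on $m=\lceil\frac2\alpha\log\frac{3J}\zeta\rceil$ fresh blocks, with null $P_{\theta_j}$, contamination level $2\epsilon$ and $\gamma=9\epsilon$. Collect all the output functions $f$, together with the functions $1-f$.
> 3. Choose the $f$ whose average on fresh data most exceeds its average on simulated draws from $P_{\theta_j}$.
> 4. Estimate $G=P_{\theta_j}[(f-\frac12)\ell_{\theta_j}]$ by simulation. Project the estimate onto the ball of radius $L/2$ to obtain $\widehat G$, and put $w=2\widehat G/L$.
> 5. Set $\theta_{j+1}=H_{k-s}(\theta_j+R_jw/\kappa)$ and $R_{j+1}=(1-\frac1{4\kappa^2})R_j$. Stop if $\theta_{j+1}\notin\mathbb B$.
>
> **Output:** the last iterate.

### 4.1 Analysis of the Main Algorithm

**Repair or witness:** In Algorithm 1, let $\mathcal G_t$ be the $\sigma$-field generated by steps $1,\dots,t-1$ and by lines 1–3 of step $t$.

- Step $t$ is *revealing* if $|Pf-P_0f|>\gamma$ for $f=r_t$ or $f=\psi_t$.
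- Step $t$ is *atypical* if the empirical distribution function of the scores $\varphi_t(\xi_i)$ differs somewhere by more than $\eta$ from the distribution function of $\varphi_t$ under $P_0$.

Let $\nu$ be the first step that is revealing or atypical, with $\nu=n+1$ if there is none. The event $\{t<\nu\}$ belongs to $\mathcal G_t$.

**Lemma 4.1.** *Run Algorithm 1, with any $T$, on an $\epsilon$-source for $P$.*

1. *On $\{t<\nu\}$, conditionally on $\mathcal G_t$, the probability of a replacement at step $t$ is at most $2(\epsilon+\gamma+\eta)$. The same bound holds for the total variation distance between the conditional law of $z_t$ and $P$.*
2. *We have*
$$\Pr(\text{some step is revealing})+\Pr(\nu>n\text{ and }T\text{ accepts }z)\ \ge\ \Pr_{P_0^{\otimes n}}(T\text{ accepts})-3n\eta .$$

**Hard thresholding:** As in Jain et al. (2014) and Du et al. (2017), we retain more than $s$ coordinates so that truncation does not undo the progress of a step.

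**Lemma 4.2.** *Let $\theta$ be $s$-sparse, and suppose that $\|\theta-\theta_j\|\le R_j$ and $\|w\|\le1$. Suppose also that $\|\theta-\theta_j\|<R_j/2$ or $\langle w,\theta-\theta_j\rangle\ge R_j/\kappa$. Then $\|\theta-\theta_{j+1}\|\le R_{j+1}$.*

## 5 Conclusion and Future Directions

Under sequential contamination, an algorithm that notices an attack can be used to undo it, with essentially the same number of samples. The question of whether $s^2$ samples are needed is therefore exactly a question about testing.

Three questions remain. The first is whether the estimator can be made to withstand an adversary who inspects the whole sample in advance. The second is whether the factor $\kappa^4$ in the sparsity is needed. The third is whether an undetectable attack can always be taken to have a simple planted form. A positive answer would be a step towards an equivalence with planted clique.

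## A Proofs of Section 4.1 and the Main Theorems

### A.1 Proof of Lemma 4.1

Let $D_t$ be the conditional law of $x_t$ given $\mathcal G_t$. The algorithm's randomness is independent of the data, so $\mathrm{TV}(D_t,P)\le\epsilon$. We have $\varphi_t\le q$ wherever $r_t>0$, and $\varphi_t\ge q$ wherever $r_t<1$. In particular $\psi_t$ takes values in $[0,1]$.

Work on the event $\{t<\nu\}$. The function $r_t$ is a convex combination of $\mathbf 1\{\varphi_t<q\}$ and $\mathbf 1\{\varphi_t\le q\}$. Since step $t$ is not atypical,
$$\epsilon+\gamma\le P_0r_t\le\epsilon+\gamma+2\eta,\qquad P_0(\varphi_t>b)\le\eta. \tag{4}$$

*Part 1.* Step $t$ is not revealing, so $Pr_t\le\epsilon+2\gamma+2\eta$. The probability of a replacement is $D_tr_t\le Pr_t+\epsilon$. Let $\mathsf K$ be the kernel in line 4. Then
$$\mathrm{TV}(D_t\mathsf K,P)\le\mathrm{TV}(D_t\mathsf K,P\mathsf K)+\mathrm{TV}(P\mathsf K,P)\le\epsilon+Pr_t .$$
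Both claims follow.

*Part 2.* Put
$$h=r_tb+(1-r_t)\min(\varphi_t,b)=q+(b-q)\psi_t .$$
By line 4, $\mathbb E[\varphi_t(z_t)\mid\mathcal G_t]\ge D_th$. Since step $t$ is not revealing, $D_t\psi_t\ge P_0\psi_t-\gamma-\epsilon$. Hence
$$D_th\ge P_0h-(\epsilon+\gamma)(b-q).$$
On the other hand, (4) gives
$$P_0h=P_0\min(\varphi_t,b)+P_0\big[r_t\,(b-\min(\varphi_t,b))\big]\ge P_0\varphi_t-\eta+(\epsilon+\gamma)(b-q).$$
Combining these inequalities,
$$\mathbb E[\varphi_t(z_t)\mid\mathcal G_t]\ge P_0\varphi_t-\eta\qquad\text{on }\{t<\nu\}. \tag{5}$$

We now account for the simulation error. Let $v_t(x)$ be the exact probability that $T$ accepts $(z_1,\dots,z_{t-1},x)$ followed by a fresh completion. Put $V_t=v_t(z_t)$, and let $V_0$ be the acceptance probability under $P_0^{\otimes n}$. Then $P_0v_t=V_{t-1}$.

The completions at step $t$ are independent of the earlier steps, of $x_t$ and of the $\xi_i$. At each of the $K+1$ points $x_t,\xi_1,\dots,\xi_K$, the mean square of $\varphi_t-v_t$ is therefore at most $1/(4M)$. Since $z_t$ is one of these points,
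$$\mathbb E|\varphi_t(z_t)-V_t|\le\sqrt{\frac{K+1}{4M}}\le\frac\eta2 .$$
Similarly, $\mathbb E|P_0\varphi_t-V_{t-1}|\le1/(2\sqrt M)\le\eta/2$. Together with (5), this gives
$$\mathbb E\big[(V_t-V_{t-1})\mathbf 1\{t<\nu\}\big]\ge-2\eta .$$

Summing over $t$ yields $\mathbb EV_{\nu-1}\ge V_0-2n\eta$. Since $V_{\nu-1}\le\mathbf 1\{\nu\le n\}+V_n\mathbf 1\{\nu>n\}$, we obtain
$$\Pr(\nu\le n)+\Pr(\nu>n\text{ and }T\text{ accepts }z)\ge V_0-2n\eta .$$
By the Dvoretzky–Kiefer–Wolfowitz inequality (Massart, 1990), each step is atypical with probability at most $2e^{-2K\eta^2}\le\eta$. A union bound completes the proof. ∎

### A.2 Proof of Theorem 3.1

We have $2\epsilon+3\gamma<1$, since otherwise $P_0^{\otimes n}$ would itself be one of the sources in the hypothesis. Run Algorithm 1 with $\eta=\min(\alpha,\gamma)/(6n)$.

For the analysis only, define $\tilde z_t=z_t$ for $t<\nu$, and let $\tilde z_t$ be a fresh draw from $P$ for $t\ge\nu$. Condition on $\mathcal G_t$ and on the earlier fresh draws. By Lemma 4.1(1), the conditional law of $\tilde z_t$ is within $2\epsilon+3\gamma$ of $P$. Total variation balls are convex, so this remains true when we condition only on $\tilde z_1,\dots,\tilde z_{t-1}$. Thus $\tilde z$ is a $(2\epsilon+3\gamma)$-source for $P$.

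Since $\tilde z=z$ on $\{\nu>n\}$,
$$\Pr(\nu>n\text{ and }T\text{ accepts }z)\le\Pr(T\text{ accepts }\tilde z)\le V_0-\alpha .$$
By Lemma 4.1(2), some step is revealing with probability at least $\alpha-3n\eta\ge\alpha/2$. The algorithm calls $T$ at most $n(K+1)M$ times, and evaluating an output function takes $M$ calls. ∎

### A.3 Proof of Lemma 4.2

Let $y=\theta_j+R_jw/\kappa$. In the first case, $\|y-\theta\|\le3R_j/4$ because $\kappa\ge4$. In the second case,
$$\|y-\theta\|^2\le R_j^2-2R_j^2/\kappa^2+R_j^2/\kappa^2 .$$
In both cases, $\|y-\theta\|\le(1-\frac1{2\kappa^2})R_j$. If $k-s\ge d$, there is no truncation and we are done.

Otherwise let $I$ be the set of $k-s$ retained coordinates, and put $D=\operatorname{supp}\theta\setminus I$. Then
$$\theta_{j+1}-\theta=(y-\theta)_{I\cup D}-y_D .$$
The set $I\setminus\operatorname{supp}\theta$ has at least $k-2s\ge16\kappa^4s$ elements. On this set $y$ agrees with $y-\theta$, and its entries are at least as large in absolute value as those of $y_D$. Hence $\|y_D\|\le\|y-\theta\|/(4\kappa^2)$, and
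$$\|\theta_{j+1}-\theta\|\le\Big(1+\frac1{4\kappa^2}\Big)\Big(1-\frac1{2\kappa^2}\Big)R_j\le R_{j+1}. \qquad ∎$$

### A.4 Proof of Theorem 3.2

For part 2, accept exactly when $\|\widehat\theta-\theta_0\|<\tau/2$.

For part 1, note that Algorithm 2 has at most $J$ rounds. We show that each round preserves the inequality $\|\theta-\theta_j\|\le R_j$, except with conditional probability $\zeta/J$. This inequality keeps $\theta_j$ in $\mathbb B$ and gives the error bound at termination.

Condition on the earlier rounds and put $\Delta=\theta-\theta_j$. By Lemma 4.2 we may assume that $\|\Delta\|\ge R_j/2$, and it suffices to prove $\langle w,\Delta\rangle\ge R_j/\kappa$.

*Shrinking.* Let $\theta'=\theta_j+\lambda\Delta\in\mathbb B$. Then $\tau\le\|\theta'-\theta_j\|\le2\tau$, and the two vectors are jointly supported on at most $k$ coordinates. In a shrinkable model, line 1 maps $P_\theta$ to $P_{\theta'}$. Otherwise, two applications of (2) at $\theta_j$ give
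$$\mathrm{TV}\big((1-\lambda)P_{\theta_j}+\lambda P_\theta,\ P_{\theta'}\big)\le\tfrac12(\lambda+\lambda^2)L^2\|\Delta\|^2\le2L^2\tau R\le\epsilon .$$
Kernels do not increase total variation distance. In either case, each fresh block is therefore a $2\epsilon$-source for $P_{\theta'}$, conditionally on everything before it.

*Finding a witness.* We have $2(2\epsilon)+3(9\epsilon)=31\epsilon$, so Theorem 3.1 applies to each block. Except with probability $(1-\alpha/2)^m\le\zeta/(3J)$, some function in the list satisfies $P_{\theta'}f-P_{\theta_j}f>9\epsilon$.

*Selecting a witness.* The list has $4mn$ members. In line 3, use $O(\epsilon^{-2}\log(mnJ/\zeta))$ fresh points and as many simulated ones. By the Azuma–Hoeffding inequality, except with probability $\zeta/(3J)$, every estimated gap is within $2\epsilon+\epsilon$ of $P_{\theta'}f-P_{\theta_j}f$. The selected function then satisfies
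$$P_{\theta'}f-P_{\theta_j}f\ge9\epsilon-6\epsilon=3\epsilon .$$

*The direction.* By (2) and the Cauchy–Schwarz inequality, $\|G\|\le L/2$. By (2) again,
$$\lambda\langle\Delta,G\rangle\ge3\epsilon-4L^2\tau^2\ge2\epsilon .$$
An average of $n'$ simulated terms estimates $G$ with mean squared error at most $dL^2/(4n')$, and projection does not increase the error. With $n'=\lceil3d\kappa^2J/\zeta\rceil$, Markov's inequality gives $\|\widehat G-G\|\le\epsilon/(2\tau)$, except with probability $\zeta/(3J)$. Then $\lambda\langle\Delta,\widehat G\rangle\ge\epsilon$, and so
$$\langle w,\Delta\rangle\ge\frac{2\epsilon}{L\lambda}=\frac{\epsilon R_j}{L\tau}\ge\frac{R_j}\kappa .$$

Each round reads $mn+O(\epsilon^{-2}\log(mnJ/\zeta))$ points, which gives the stated value of $N$. ∎

## B Technical Details of the Examples

### B.1 Regularity

Take $\ell_\theta=\nabla_\theta\log p_\theta$, and let $\partial$ denote differentiation along a unit vector $v$. By Taylor's theorem, the last inequality in (2) follows from $\int|\partial^2p_\theta|\le2L^2$.

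*Means.* We have $\partial\log p=\langle v,x-\theta\rangle$ and $\partial^2p=p\,(\langle v,x-\theta\rangle^2-1)$. Thus $L=1$ suffices.

*Gaussian responses.* Write $\xi=y-u(\langle x,\theta\rangle)$. Then
$$\partial\log p=\xi u'\langle v,x\rangle,\qquad\partial^2p=p\,[(\xi^2-1)u'^2+\xi u'']\langle v,x\rangle^2 .$$
So $L$ depends only on the bounds for $u'$ and $u''$, and $L=1$ suffices for the identity link.

*Binary responses.* We have $\mathbb E(\partial\log p)^2=\mathbb E\big[\frac{u'^2}{u(1-u)}\langle v,x\rangle^2\big]$ and $\int|\partial^2p|\le2\sup|u''|$.

*Covariances.* On $\mathbb B$, the eigenvalues of $\Sigma=I+S$ lie in $[1/2,3/2]$. For a symmetric direction $V$ with $\|V\|_F=1$, put $W=\Sigma^{-1/2}V\Sigma^{-1/2}$ and $\xi=\Sigma^{-1/2}x$. Then $\|W\|_F\le2$ and
$$\partial\log p=\tfrac12(\xi^\top W\xi-\operatorname{tr}W),\qquad\partial^2\log p=\tfrac12\operatorname{tr}W^2-\xi^\top W^2\xi .$$
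Hence $\mathbb E(\partial\log p)^2\le2$ and $\int|\partial^2p|\le2+6$, so $L=2$ suffices. If $\|S\|_F\le\rho$, first shrink towards the identity with $\lambda=1/(4\rho)$, and then divide the estimate by $\lambda$.

### B.2 Means with $\tau\le1$

It remains to prove the second assertion of Corollary 3.1(1). We change only the construction of $w$ in Appendix A.4. We may assume that $C_\star\epsilon<1$, since otherwise no test exists.

Translate so that $\theta_j=0$. The shrunk data form an $\epsilon$-source for $N(\mu,I)$, where $\mu=\lambda\Delta$ and $\|\mu\|\le2\tau\le2$. Apply Theorem 3.1 with $\gamma=33e^4\epsilon$, and take $C_\star=2+99e^4$.

For each $f$ in the list, define $\bar f(y)=\mathbb Ef(y+\xi/\sqrt2)$ with $\xi\sim N(0,I)$. Its gradient
$$\nabla\bar f(y)=\sqrt2\,\mathbb E\big[(f(y+\xi/\sqrt2)-\tfrac12)\,\xi\big]$$
has norm at most $1$. Let $Y\sim N(0,I/2)$. For $t\in[0,1]$, the likelihood ratio of $Y+t\mu$ with respect to $Y$ has second moment $e^{2t^2\|\mu\|^2}\le e^8$. If $f$ is a witness, the Cauchy–Schwarz inequality gives
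$$\gamma<\Big|\int_0^1\mathbb E\langle\nabla\bar f(Y+t\mu),\mu\rangle\,dt\Big|\le e^4\big(\mathbb E\langle\nabla\bar f(Y),\mu\rangle^2\big)^{1/2}.$$
The inner product is bounded by $2\tau$. It follows that $|\langle\nabla\bar f(Y),\mu\rangle|\ge23\epsilon$ with probability at least $\epsilon^2/\tau^2$.

Draw $O(\kappa^2\log(J/\zeta))$ copies of $Y$. Estimate all the corresponding gradients to within $\epsilon/(2\tau)$ by simulation, project them onto the unit ball, and include both signs. Except with probability $\zeta/(3J)$, one of these candidates $w$ has $\langle w,\mu\rangle\ge22\epsilon$.

For each candidate, compute the median of $\langle w,x_i\rangle$ on $O(\epsilon^{-2}\log(mnJ/\zeta))$ fresh points. Each term exceeds $\langle w,\mu\rangle+10\epsilon$ with conditional probability at most $\frac12-2\epsilon$, and likewise on the other side. By the Azuma–Hoeffding inequality, all medians are within $10\epsilon$ of their targets, except with probability $\zeta/(3J)$.

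The candidate with the largest median therefore has $\langle w,\mu\rangle\ge2\epsilon$. This gives $\langle w,\Delta\rangle\ge R_j/\kappa$, and Lemma 4.2 applies as before. ∎

## C Technical Details of Certification

### C.1 Means and covariances

Accept if the certifier accepts and $\|H_k(\frac1n\sum_ig(x_i)-\theta_0)\|\le\tau/2$. In both models, every unit projection of $g-\theta$ has sub-exponential norm $O(1)$. Moreover $v^\top F(\theta)v$ is $O(1)$-Lipschitz in $\theta$, since it equals $1$ for means and $2\operatorname{tr}(V\Sigma V\Sigma)$ for covariances.

Under the null, Bernstein's inequality bounds all coordinates of the centered average by $O(\sqrt{\log(2d)/n})$ with probability $0.9$. The test therefore accepts with probability at least $0.8$.

Under an alternative $\theta$, let $v=(\theta-\theta_0)/\|\theta-\theta_0\|$, which is $k$-sparse. Use the coupling (1), and put
$$a_i=\langle v,g(x_i)-\theta_0\rangle,\qquad a_i^\circ=\langle v,g(x_i^\circ)-\theta_0\rangle,\qquad\mathcal B=\{i:x_i\ne x_i^\circ\}.$$
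Choose $A=O(\log\frac1\epsilon)$ so that $\mathbb E[(a_i^\circ)^2\mathbf 1\{|a_i^\circ|>A\}]\le\epsilon$. By the Chebyshev and Markov inequalities, with probability $0.9$ we have $|\mathcal B|=O(\epsilon n)$ and
$$\frac1n\sum_ia_i^\circ\ge\tau-\epsilon,\qquad\frac1n\sum_i(a_i^\circ)^2\ge v^\top F(\theta_0)v-O(\tau),\qquad\frac1n\sum_{i\in\mathcal B}(a_i^\circ)^2=O(\epsilon A^2).$$

If the certifier accepts, (3) then forces $\frac1n\sum_{i\in\mathcal B}a_i^2\le\delta+O(\tau+\epsilon A^2)$. By the Cauchy–Schwarz inequality on $\mathcal B$,
$$\frac1n\sum_ia_i\ge\tau-\epsilon-O\Big(\sqrt{\epsilon(\delta+\tau+\epsilon A^2)}\Big)>\frac\tau2,$$
provided that the constant in the definition of $\tau$ is large enough. The test therefore rejects, and its advantage is at least $0.7$. Finally, $4L^2\tau^2\le\epsilon$ holds when $\epsilon$ and $\delta$ are small enough. ∎

### C.2 Linear, generalized linear and logistic-type models

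We clean only the covariates, following the strategy of Pensia et al. (2020), but we use Algorithm 1 as the filter. The covariates form an $\epsilon$-source for $P=P_0=N(0,I)$, so no step can be revealing. Take $T$ to be the certifier, with $\gamma=\epsilon$ and $\eta=\epsilon/(300n)$.

Couple the data with clean pairs $(x_i^\circ,y_i^\circ)$ as in (1), and let $\mathcal B=\{i:(z_i,y_i)\ne(x_i^\circ,y_i^\circ)\}$. By Lemma 4.1 and Markov's inequality, with probability at least $0.88$ the sequence $z$ is certified and $|\mathcal B|\le600\epsilon n$.

The singular values of an $m\times s$ standard Gaussian matrix, with $m\ge s$, lie in $\sqrt m\pm(\sqrt s+t)$ with probability at least $1-2e^{-t^2/2}$ (Davidson and Szarek, 2001). Take a union bound over supports and over sets of $\lfloor600\epsilon n\rfloor$ rows. With probability $0.99$, for all $s$-sparse unit vectors $v$ and all sets $\mathcal B$ of at most that size,
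$$\frac1n\sum_i\langle v,x_i^\circ\rangle^2\ge1-\epsilon,\qquad\frac1n\sum_{i\in\mathcal B}\langle v,x_i^\circ\rangle^2=O\big(\epsilon\log\tfrac1\epsilon\big).$$
The certificate then gives $\frac1n\sum_{i\in\mathcal B}\langle v,z_i\rangle^2\le\delta+O(\epsilon\log\frac1\epsilon)$.

Let $\bar y$ denote $y$ clipped to $[-A,A]$, where $A=C\sigma\sqrt{\log(1/\epsilon)}$. Put $\tilde\theta=\frac1n\sum_i\bar y_iz_i$. By the Cauchy–Schwarz inequality on $\mathcal B$, for every $s$-sparse unit vector $v$,
$$\Big|\Big\langle v,\ \tilde\theta-\frac1n\sum_i\bar y_i^\circ x_i^\circ\Big\rangle\Big|=O\Big(A\sqrt{\epsilon\big(\delta+\epsilon\log\tfrac1\epsilon\big)}\Big).$$

Clipping changes the population mean by at most $(\mathbb E(y-\bar y)^2)^{1/2}\le\sigma\epsilon$ in norm. By Bernstein's inequality, with probability $0.99$ every coordinate of the clean average is within $O(\sigma\sqrt{\log(2d)/n})$ of its mean. This contributes $O(\sigma\epsilon)$ along $v$.

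Thus $\|H_s(\tilde\theta-\mathbb E[yx])\|$ obeys the claimed bound. Lemma 4.1 of Du et al. (2017) states that $\|H_{2s}(\tilde\theta)-\vartheta\|\le5\|H_s(\tilde\theta-\vartheta)\|$ for every $s$-sparse $\vartheta$. We therefore output $H_{2s}(\tilde\theta)$. ∎

## D Technical Details of Undetectable Attacks

For part 1 of Corollary 3.3, suppose that such an estimator exists. The event $\|\widehat\mu\|<\tau/2$ has probability at least $0.9$ under the null and at most $0.1$ under the attack. Fixing the coins gives a circuit with advantage $0.8$, a contradiction.

For part 2, we use the minimax and sampling argument of Lipton and Young (1994). Let $\mathcal C$ be the finite set of circuits of size $S$, together with their negations. Each attack $\mathcal A$ defines a vector in $\mathbb R^{\mathcal C}$ with coordinates
$$\Pr_{N(0,I)^{\otimes n}}(\chi=1)-\Pr_{\mathcal A}(\chi=1),\qquad\chi\in\mathcal C .$$
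These vectors form a convex set. By assumption, it is disjoint from the convex set of vectors whose coordinates are all at most $\alpha$. A separating hyperplane gives a probability distribution on $\mathcal C$ with average advantage at least $\alpha$ against every attack.

By Hoeffding's inequality and a union bound over the $2^B$ inputs, the average of some $O(B/\alpha^2)$ circuits approximates this mixture to within $\alpha/4$ on every input. Running a uniformly chosen one of these circuits on the points $x_i-\theta_0$ is a $(k,C_\star\epsilon,\tau)$-test with advantage $\alpha/2$. Now apply Corollary 3.1(1). ∎

## E Technical Details of the Testing Lower Bound

Let $\theta$ have a uniformly random support of size $s$, with independent uniform entries $\pm\tau/\sqrt s$ on it. Apply Theorem 3.1 with null $P_0$, uncontaminated data from $P_\theta$, and $\gamma=\epsilon/3$. With probability at least $1/4$, one of the $2n$ output functions is a witness.

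For each output function $f$, put $w_f=\frac2LP_0[(f-\frac12)\ell_0]$, so that $\|w_f\|\le1$. By (2) and $L^2\tau^2\le\epsilon/6$, a witness satisfies $|\langle w_f,\theta\rangle|\ge\omega\tau$. Define
$$\pi=\sup_{\|w\|\le1}\Pr\big(|\langle w,\theta\rangle|\ge\omega\tau\big).$$

If the data are drawn from $P_0$ instead, the list is independent of $\theta$. The event that some $f$ has $|\langle w_f,\theta\rangle|\ge\omega\tau$ then has probability at most $2n\pi$. The Kullback–Leibler divergence between the two joint laws is at most $nL^2\tau^2$. By data processing,
$$nL^2\tau^2\ge\tfrac14\log\frac1{2n\pi}-\log2. \tag{6}$$

We bound $\pi$ in two ways. First, Hoeffding's inequality for the signs gives $\pi\le2e^{-\omega^2s/2}$.

Second, let $U=\{i:|w_i|>\omega/(2\sqrt s)\}$, so that $|U|\le4s/\omega^2$. The coordinates outside $U$ contribute at most $\omega\tau/2$ to $|\langle w,\theta\rangle|$. By the Cauchy–Schwarz inequality, the event $|\langle w,\theta\rangle|\ge\omega\tau$ therefore requires $|U\cap\operatorname{supp}\theta|\ge j$, where $j=\lceil\omega^2s/4\rceil$. This has probability at most
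$$\binom sj\Big(\frac{|U|}d\Big)^j\le\Big(\frac{16es}{\omega^4d}\Big)^j .$$

Together, the two bounds give $\log(2/\pi)\ge c\,\omega^2s\log(e+\omega^4d/s)$. Substitute this into (6), and use $\log n\le nL^2\tau^2+2\log\frac1{L\tau}$. Since $\omega^2s\ge C\log\frac1{L\tau}$, the lower-order terms are absorbed, and
$$nL^2\tau^2\ge c'\,\omega^2s\log\Big(e+\frac{\omega^4d}s\Big).$$
This is Corollary 3.4. ∎
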